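\documentclass[10pt]{article}
\usepackage[total={6in,9.5in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{palatino}
\usepackage[noadjust]{cite}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}

\def\A{\mathbf{A}}\def\D{\mathbf{D}}\def\E{\mathbf{E}}\def\F{\mathbf{F}}
\def\G{\mathbf{G}}\def\bH{\mathbf{H}}\def\I{\mathbf{I}}\def\K{\mathbf{K}}
\def\bL{\mathbf{L}}\def\M{\mathbf{M}}\def\N{\mathbf{N}}\def\bP{\mathbf{P}}
\def\Q{\mathbf{Q}}\def\R{\mathbf{R}}\def\U{\mathbf{U}}\def\W{\mathbf{W}}
\def\X{\mathbf{X}}\def\Y{\mathbf{Y}}\def\Z{\mathbf{Z}}
\def\bPi{\mathbf{\Pi}}\def\bPhi{\mathbf{\Phi}}\def\bPsi{\mathbf{\Psi}}
\def\cD{\mathcal{D}}\def\cF{\mathcal{F}}\def\cG{\mathcal{G}}\def\cI{\mathcal{I}}
\def\cJ{\mathcal{J}}\def\cK{\mathcal{K}}\def\cM{\mathcal{M}}\def\cP{\mathcal{P}}
\def\cT{\mathcal{T}}\def\cV{\mathcal{V}}\def\cW{\mathcal{W}}
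\def\bbH{\mathbb{H}}\def\bbZ{\mathbb{Z}}\def\bbR{\mathbb{R}}\def\bbC{\mathbb{C}}
\def\sV{\mathsf{V}}\def\sW{\mathsf{W}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\e}{\boldsymbol{e}}
\newcommand{\f}{\boldsymbol{f}}
\newcommand{\g}{\boldsymbol{g}}
\newcommand{\p}{\boldsymbol{p}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\0}{\mathbf{0}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A Sharp Worst-Case Step-Size Limit for Hyperspectral Fusion\\ with Cascaded Kernel Denoisers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The HyDeFuse algorithm of Kumar, Unni and Chaudhury fuses a hyperspectral and a multispectral image by alternating a gradient step with a cascade of two kernel denoisers. It converges for step sizes $\gamma<2/\beta$, where $\beta$ is the smoothness constant of the loss. The step size also sets the weight of the data in the reconstruction, and a single symmetric kernel denoiser gives a unique reconstruction for every weight. We show that the cascade has a finite worst-case limit, equal to $\gamma_*=4/(\sqrt{a+\alpha}-\sqrt{\alpha})^2$. Here $a$ is the squared norm of the blur-and-decimation operator, and $\alpha\geqslant0$ is the smallest curvature of the multispectral term. If the denoiser weights are fixed and $\gamma\leqslant\gamma_*$, the fixed point exists and is unique, and both relaxed HyDeFuse and plug-and-play ADMM converge to it linearly. For every $\gamma>\gamma_*$, we construct a guide image for each stage such that there is no fixed point for almost all data. The construction uses periodic boundaries. It works for every finitely supported nonnegative blur, decimation factor at least two, spectral response and odd patch size, but its search window and number of clusters may be large. The limit $\gamma_*$ is at least $4/\beta$ and, unlike $2/\beta$, does not shrink as the multispectral weight grows.
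\end{abstract}

\section{Introduction}

A hyperspectral (HS) camera resolves many wavelengths on a coarse pixel grid, while a multispectral (MS) camera resolves a few wavelengths on a fine grid. HS-MS fusion estimates an image that is finely resolved in both respects. The measurements are noisy and often too few, so a fusion method must balance them against a prior.

In plug-and-play (PnP) fusion, a denoiser supplies the prior and the reconstruction is a fixed point. The step size enters the fixed-point equation, where it weights the data against the denoiser. A bound on the step size therefore restricts which reconstructions are available. We determine the best bound that holds for all cascaded denoisers of the type introduced by Kumar, Unni and Chaudhury~\cite{hydefuse}.

\subsection{Literature review}

Sreehari et al.~\cite{sreehari} constructed a symmetric kernel denoiser that is the proximal operator of a convex function. Denoisers with this property were used for fusion in~\cite{teodoro,nair}. For a single kernel denoiser, linear convergence of PnP was established in~\cite{athalye,sinha}. The gradient-based algorithm needs a small step size, but the results for ADMM cover every value of the penalty parameter. Mukherjee, Sinha and Chaudhury~\cite{mukherjee} recently proved contractivity for trainable multichannel denoisers, again with no upper bound on the proximal parameter. In all these works the denoiser is self-adjoint in the inner product used by the algorithm.

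HyDeFuse~\cite{hydefuse} departs from this setting. Its denoiser, CasKD, applies one kernel filter that is shared by all bands, followed by a separate filter in each band. This cascade is generally not self-adjoint. Nevertheless, the HyDeFuse update is a contraction for $0<\gamma<2/\beta$~\cite[Thm.~1]{hydefuse}.

General operator theory also applies to cascades. A composition of two firmly nonexpansive maps is $2/3$-averaged, and its geometry is described in~\cite{srg}. Averaged maps are resolvents of comonotone operators~\cite{bmw}, and splitting methods for such operators are studied in~\cite{bartz,evens}. As explained in Section~\ref{sec:discussion}, averagedness gives a unique fixed point for $\gamma<4/\beta$. That theory does not use the band structure of CasKD, and its extremal operators need not be kernel denoisers.

\subsection{Motivation}

The constant $\beta$ is the sum of an HS part and an MS part. Decimation makes the HS part small, so the bound $2/\beta$ can be dominated by the MS part. Giving more weight to the MS image then forces one to give less weight to the HS image.

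For a single denoiser, ADMM removes this restriction, since it computes the same fixed point without a gradient step. We ask whether the same is true for CasKD. The answer is not evident from the abstract theory. Kernel denoisers have nonnegative weights, preserve constants, and are computed from overlapping patches. Any of these constraints might exclude the bad behavior of general products of operators.

\subsection{Contribution}

Let $a$ be the squared norm of the blur-and-decimation operator, and let $\alpha$ be the smallest eigenvalue of the Hessian of the MS term. Define
\begin{equation}
\label{eq:gstar}
\gamma_*=\frac{4}{\big(\sqrt{a+\alpha}-\sqrt{\alpha}\big)^2}.
\end{equation}
If there are fewer MS bands than latent bands, then $\alpha=0$ and $\gamma_*=4/a$. As in the analysis of~\cite{hydefuse}, the denoiser weights are held fixed. We use periodic boundaries and a nonnegative blur of finite support.

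\begin{enumerate}
\item \textbf{Convergence up to the limit}. For $0<\gamma\leqslant\gamma_*$ and any CasKD, the fixed point exists and is unique. A relaxed form of HyDeFuse and standard PnP-ADMM both converge to it linearly (Theorem~\ref{thm:main}). The largest eigenvalue of the MS term does not enter $\gamma_*$.

\item \textbf{Failure beyond the limit}. For every such forward model, every odd patch size and every $\gamma>\gamma_*$, there is a CasKD with no fixed point for almost all data (Theorem~\ref{thm:sharp}). Hence no algorithm for the HyDeFuse equation has a guarantee that covers all CasKD denoisers at a larger step size. We choose the window, the clusters, the bandwidths and one guide per stage. A single guide suffices if there are at least two more latent bands than MS bands.

\item \textbf{Explicit values}. In the two setups for which~\cite{hydefuse} reports $\beta$, the limit exceeds $2/\beta$ by factors of more than $10$ and $26$. For a box blur, we give an example with an $11\times11$ window, two clusters and single-pixel patches that fails beyond $1.4\,\gamma_*$.
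\end{enumerate}

\subsection{Organization}

Section~\ref{sec:back} recalls the model and the denoiser, and Section~\ref{sec:algo} describes the algorithms. We prove convergence in Section~\ref{sec:analysis} and sharpness in Section~\ref{sec:sharp}. Section~\ref{sec:examples} evaluates the limit in examples. The supporting results are proved in Section~\ref{sec:appendix}.

\section{Background}
\label{sec:back}

\subsection{Forward Model}

The pixels form the periodic grid $\bbZ_n^2$. The unknown is a matrix $\X\in\bbH=\bbR^{n^2\times L_s}$, whose columns are the latent bands. Given an HS image $\Y_h$ and an MS image $\Y_m$ with $L_m$ bands, the loss in~\cite{hydefuse} is
\begin{equation*}
\ell(\X)=\frac12\|\A\X\E-\Y_h\|^2+\frac{\lambda}{2}\|\X\E\R-\Y_m\|^2 .
\end{equation*}
Here $\E$ has orthonormal rows, $\R$ is the spectral response, and $\lambda\geqslant0$. The matrix $\A$ blurs and then decimates by an integer $s\geqslant2$ that divides $n$:
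\begin{equation*}
(\A\x)_i=\sum_j b_j\,x_{i-j}\qquad(i\in s\bbZ_n^2).
\end{equation*}
The kernel $b$ is nonnegative, has finite support in $\bbZ^2$, and sums to $1$. The symmetric matrix $\A\A^\top$ is nonnegative, and each of its rows sums to
\begin{equation}
\label{eq:a}
a=\sum_{p\in\bbZ_s^2}\Big(\sum_{j\equiv p\ (\mathrm{mod}\ s)}b_j\Big)^2 .
\end{equation}
Thus $\sigma_{\max}(\A)^2=a$ for every $n$. The gradient of the loss is
\begin{equation*}
\nabla\ell(\X)=\cK(\X)-\A^\top\Y_h\E^\top-\lambda\Y_m(\E\R)^\top,
\end{equation*}
where
\begin{equation*}
\cK(\X)=\A^\top\!\A\X+\X\bP_2,\qquad \bP_2=\lambda(\E\R)(\E\R)^\top .
\end{equation*}
We write $\alpha$ for the smallest eigenvalue of $\bP_2$, and $\beta=a+\sigma_{\max}(\bP_2)$. By~\eqref{eq:gstar}, $\gamma_*$ is nondecreasing in $\lambda$, and $\gamma_*\geqslant4/a\geqslant4/\beta$.

\subsection{Kernel Denoiser}

Patches have size $(2w+1)\times(2w+1)$, with $w\geqslant0$. The search window has size $(2r-1)\times(2r-1)$, with $2\leqslant r\leqslant n/2$. It carries the hat function
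\begin{equation*}
h(i)=(1-|i_1|/r)_+\,(1-|i_2|/r)_+ ,
\end{equation*}
evaluated at the shortest representative of $i\in\bbZ_n^2$. Each stage of CasKD takes its patches from a fixed image, which we call its guide. The analysis in~\cite{hydefuse} places no condition on the guides.

For the bandwise stage, let $\p_i^{(l)}$ be the patch at pixel $i$ in band $l$ of its guide. For the shared stage, let $\p_i$ be the patch at $i$ across all bands of its guide. The patches $\p_i$ are grouped into clusters with centroids $\boldsymbol{\mu}_1,\dots,\boldsymbol{\mu}_C$. With $\phi_\sigma(\p)=\exp(-\|\p\|^2/2\sigma^2)$ and bandwidths $\sigma_1,\sigma_2>0$, the kernels are
\begin{equation}
\label{eq:kernels}
\begin{aligned}
\K^{(l)}_{ij}&=h(i-j)\,\phi_{\sigma_2}\big(\p^{(l)}_i-\p^{(l)}_j\big),\\
\K_{ij}&=h(i-j)\sum_{c=1}^C\phi_{\sigma_1}(\p_i-\boldsymbol{\mu}_c)\,\phi_{\sigma_1}(\p_j-\boldsymbol{\mu}_c).
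\end{aligned}
\end{equation}
Let $\e$ be the all-ones vector. The kernel $\K$ is normalized to
\begin{equation}
\label{eq:normalize}
\W=\frac1\nu\D^{-\frac12}\K\D^{-\frac12}+\diag\Big(\e-\frac1\nu\hat\e\Big),
\end{equation}
where $\D=\diag(\K\e)$, $\hat\e=\D^{-\frac12}\K\D^{-\frac12}\e$ and $\nu=\max_i\hat e_i$. The same formula turns $\K^{(l)}$ into $\W^{(l)}$. Let $\cW(\X)=\W\X$, and let $\cV$ apply $\W^{(l)}$ to band $l$. A CasKD is any operator $\cD=\cV\cW$ obtained in this way.

Call $\X\in\bbH$ \emph{constant} if each band is a multiple of $\e$. The matrices $\W$ and $\W^{(l)}$ are symmetric, positive semidefinite, stochastic and irreducible~\cite[Prop.~1]{hydefuse}. Together with the Perron--Frobenius theorem and $\A\e\neq\0$, this gives the following facts; see also~\cite[Props.~5 and~6]{hydefuse}.

\begin{prop}
\label{prop:basic}
The operators $\cV$ and $\cW$ are self-adjoint with spectrum in $[0,1]$. The fixed points of each are exactly the constant images. If $\X$ is constant and nonzero, then $\langle\cK\X,\X\rangle>0$.
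\end{prop}

\subsection{Definitions and Notations}

We write $\cI$ for the identity operator and $\sigma(\cdot)$ for the spectrum. Eigenvectors are taken in the complexification of $\bbH$, with $\langle\X_1,\X_2\rangle=\tr(\X_2^*\X_1)$ and the Frobenius norm. A sequence converges linearly if its distance to the limit is $O(\mu^k)$ for some $\mu<1$. An affine iteration does so from every initialization if its linear part has spectral radius less than $1$.

\section{Fusion Algorithms}
\label{sec:algo}

The HyDeFuse reconstruction with step size $\gamma>0$ is defined by
\begin{equation}
\label{eq:fp}
\X=\cT(\X),\qquad \cT(\X):=\cD\big(\X-\gamma\nabla\ell(\X)\big).
\end{equation}
We have $\cT(\X)=\cP\X+\Q$, where
\begin{equation*}
\cP=\cD\cG,\qquad \cG=\cI-\gamma\cK,\qquad \Q=\gamma\,\cD\big(\A^\top\Y_h\E^\top+\lambda\Y_m(\E\R)^\top\big).
\end{equation*}

The plain iteration $\X_{k+1}=\cT(\X_k)$ cannot in general go beyond $2/\beta$. For the $s\times s$ box blur, $\A^\top\!\A\e=a\e$. If $\bv$ is a top eigenvector of $\bP_2$, then $\e\bv^\top$ is an eigenvector of $\cP$ with eigenvalue $1-\gamma\beta$, whatever the guides. We therefore consider two standard alternatives for solving~\eqref{eq:fp}. The first is \emph{relaxed HyDeFuse},
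\begin{equation}
\label{eq:relaxed}
\X_{k+1}=(1-\theta)\X_k+\theta\,\cT(\X_k)\qquad(\theta>0).
\end{equation}
The second is PnP-ADMM~\cite{sreehari}, started from $\Z_0,\U_0\in\bbH$:
\begin{equation}
\label{eq:admm}
\begin{aligned}
\X_{k+1}&=\mathrm{prox}_{\gamma\ell}(\Z_k-\U_k),\\
\Z_{k+1}&=\cD(\X_{k+1}+\U_k),\\
\U_{k+1}&=\U_k+\X_{k+1}-\Z_{k+1}.
\end{aligned}
\end{equation}
Here $\mathrm{prox}_{\gamma\ell}=(\cI+\gamma\nabla\ell)^{-1}$. Evaluating it means solving a Sylvester equation of the kind treated in~\cite{wei}.

For $k\geqslant1$, put $\bH_k=\Z_k+\U_k$. Then $\Z_k=\cD\bH_k$, and we obtain the usual Douglas--Rachford form
\begin{equation}
\label{eq:dr}
\bH_{k+1}=\mathrm{prox}_{\gamma\ell}(2\cD\bH_k-\bH_k)+\bH_k-\cD\bH_k .
\end{equation}
If $\bH$ is a fixed point of~\eqref{eq:dr} and $\X=\cD\bH$, then $\bH=\X-\gamma\nabla\ell(\X)$, so $\X$ solves~\eqref{eq:fp}. With $\cJ=(\cI+\gamma\cK)^{-1}$, the linear part $\cM$ of~\eqref{eq:dr} satisfies
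\begin{equation}
\label{eq:M}
\cM=\cJ(2\cD-\cI)+\cI-\cD,\qquad \cI-\cM=\cJ(\cI-\cG\cD).
\end{equation}

\section{Convergence Analysis}
\label{sec:analysis}

We show that both algorithms converge for $\gamma\leqslant\gamma_*$. The argument rests on the fact that $\cW$ applies the same matrix to every band, so it commutes with the MS part of $\cK$.

\subsection{Constituent Operators}

Let $\bv_1,\dots,\bv_{L_s}$ be orthonormal eigenvectors of $\bP_2$, with eigenvalues $\alpha_j\geqslant\alpha$. Every image has the orthogonal decomposition
\begin{equation}
\label{eq:blocks}
\X=\sum_j\x_j\bv_j^\top,\qquad \x_j=\X\bv_j .
\end{equation}
On the $j$-th component, $\cW$ acts as $\W$ and $\cK$ acts as $\bL_j=\A^\top\!\A+\alpha_j\I$. The spectrum of $\bL_j$ lies in $[\alpha_j,\alpha_j+a]$, an interval whose length does not depend on $\lambda$. The operator $\cV$ mixes the components, but we will need only Proposition~\ref{prop:basic} for it.

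The next lemma controls the product of $\W$ with a matrix whose spectrum is not too spread out.

\begin{lemma}
\label{lem:cov}
Let $\W$ be real symmetric with $\sigma(\W)\subset[0,1]$. Let $\F$ be a normal matrix such that, for some $c\in\bbC$,
\begin{equation}
\label{eq:disc}
|z-c|^2\leqslant4\re z\qquad\text{for all }z\in\sigma(\F).
\end{equation}
For a unit vector $\x$, put $p=\x^*\W\x$ and $m=\x^*\F\x$. Then
\begin{equation*}
\big|\x^*(\I-\W+\W\F)\x-(1-p+pm)\big|\leqslant1-p+p\re m .
\end{equation*}
In particular, $\re\x^*(\I-\W+\W\F)\x\geqslant0$.
\end{lemma}

For relaxed HyDeFuse we take $\F=\gamma\bL_j$. The analysis of ADMM involves the M\"obius maps
\begin{equation*}
\varphi_\omega(t)=\frac{\omega+t}{1+\omega t}\qquad(t\geqslant0,\ \omega\in\bbC,\ |1-\omega|\leqslant1).
\end{equation*}
These are well defined because $\re\omega\geqslant0$, and $\varphi_0$ is the identity. Condition~\eqref{eq:disc} holds for the whole family, which is why ADMM needs no further restriction on $\gamma$.

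\begin{prop}
\label{prop:mobius}
Let $0<\gamma\leqslant\gamma_*$ and $|1-\omega|\leqslant1$. Then each matrix $\varphi_\omega(\gamma\bL_j)$ satisfies~\eqref{eq:disc}. Moreover, $\re\varphi_\omega(t)\geqslant0$ for $t\geqslant0$, with strict inequality for $t>0$.
\end{prop}

\subsection{Fixed-Point Analysis}

Combining these two results with the properties of $\cV$ excludes fixed points for a family of linear operators. The member with $\omega=0$ is $\cP$.

\begin{prop}
\label{prop:nonull}
Let $0<\gamma\leqslant\gamma_*$, $|1-\omega|\leqslant1$ and $\cF=\varphi_\omega(\gamma\cK)$. If $\X=\cD(\X-\cF\X)$, then $\X=\0$.
\end{prop}

\subsection{Linear Convergence}

\begin{thm}
\label{thm:main}
Let $0<\gamma\leqslant\gamma_*$. For any CasKD and any data, equation~\eqref{eq:fp} has a unique solution $\X^\star$. From any initialization,
\begin{itemize}
\item[(i)] the iterates of~\eqref{eq:relaxed} converge linearly to $\X^\star$ if $0<\theta\leqslant\min\{1,1/(\gamma\beta)\}$;
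\item[(ii)] the iterates $\X_k$ and $\Z_k$ of~\eqref{eq:admm} converge linearly to $\X^\star$.
\end{itemize}
\end{thm}

\begin{proof}
By Proposition~\ref{prop:nonull} with $\omega=0$, the operator $\cI-\cP$ is invertible. Hence $\X^\star$ exists and is unique.

(i) Let $1-z$ be an eigenvalue of $\cP$. We must show that $|1-\theta z|<1$. The operator $\cV^{1/2}\cW\cG\cV^{1/2}$ has the same eigenvalues as $\cP$. Take a unit eigenvector $\U$ of this operator for $1-z$, and put $\X=\cV^{1/2}\U$ and $\delta=1-\|\X\|^2\geqslant0$. Then
\begin{equation*}
z=1-\langle\cW\cG\X,\X\rangle=\delta+\big\langle(\cI-\cW+\gamma\cW\cK)\X,\X\big\rangle .
\end{equation*}
If $\delta=0$, then $\X=\U$ is constant. In that case $z=\gamma\langle\cK\X,\X\rangle\in(0,\gamma\beta]$, and the claim follows.

Suppose $\delta>0$. Apply Lemma~\ref{lem:cov} with $\F=\gamma\bL_j$ to each nonzero component in~\eqref{eq:blocks}, after normalizing it. We get $|z-\delta-S|\leqslant S$, where
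\begin{equation*}
S=\sum_j\|\x_j\|^2(1-p_j+p_jm_j),\qquad p_j\in[0,1],\quad m_j\in[0,\gamma\beta].
\end{equation*}
Since $S\leqslant\|\X\|^2\max\{1,\gamma\beta\}$, we have $\theta(\delta+S)\leqslant1$. Therefore
\begin{equation*}
|1-\theta z|\leqslant1-\theta(\delta+S)+\theta S=1-\theta\delta<1 .
\end{equation*}

(ii) Suppose $\cM\bH=z\bH$ with $|z|\geqslant1$. Put $\X=\cD\bH$, $\N=\bH-\X$ and $\omega=1-1/z$, so that $|1-\omega|\leqslant1$. By~\eqref{eq:M},
\begin{equation*}
\cJ(\X-\N)=z\X+(z-1)\N=z(\X+\omega\N).
\end{equation*}
Applying $z^{-1}(\cI+\gamma\cK)$ and rearranging gives
\begin{equation*}
(\cI+\omega\gamma\cK)\N+(\omega\cI+\gamma\cK)\X=\0 .
\end{equation*}
Thus $\N=-\cF\X$ with $\cF=\varphi_\omega(\gamma\cK)$, and $\X=\cD(\X+\N)=\cD(\X-\cF\X)$. Proposition~\ref{prop:nonull} gives $\X=\0$, so $\N=\0$ and $\bH=\0$.

Hence $\cM$ has spectral radius less than $1$, and $\bH_k$ converges linearly to a fixed point of~\eqref{eq:dr}. It follows that $\Z_k=\cD\bH_k$ converges linearly to $\X^\star$. So does $\X_{k+1}=\bH_{k+1}-\bH_k+\Z_k$.
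\end{proof}

\section{Sharpness Analysis}
\label{sec:sharp}

Throughout this section, $\gamma>\gamma_*$ is fixed. Let $\bv$ be a unit eigenvector of $\bP_2$ for the eigenvalue $\alpha$. On images of the form $\x\bv^\top$, the operator $\cG$ acts as
\begin{equation*}
\G=\I-\gamma(\A^\top\!\A+\alpha\I).
\end{equation*}
We use the same symbol on every periodic grid whose side is a multiple of $s$, and on $\bbZ^2$. The plan is to make $\det(\cI-\cP)$ negative on an invariant subspace, and then to vary the bandwidth until it vanishes.

\subsection{Averaging Operators}

We begin with idealized denoisers. For a family $\sV$ of disjoint finite sets of pixels, let $\bPi_\sV$ be the orthogonal projection onto the span of their indicators. It replaces an image by its mean on each set, and by zero elsewhere. For partitions $\sV,\sW$ of a periodic grid, define
\begin{equation}
\label{eq:Delta}
\Delta(\sV,\sW)=\det(\I-\bPi_\sV\bPi_\sW\G)=\det\big(\I-(\bPhi^\top\bPsi)(\bPsi^\top\G\bPhi)\big).
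\end{equation}
The columns of $\bPhi$ and $\bPsi$ are the normalized indicators of the sets in $\sV$ and $\sW$.

\begin{prop}
\label{prop:partition}
There are a multiple $n_0$ of $s$ and partitions $\sV,\sW$ of $\bbZ_{n_0}^2$, each with at least two sets, such that $\Delta(\sV,\sW)<0$.
\end{prop}

The proof uses an image $\f$ in the null space of $\A$ and an image $\g$ on which $\A$ nearly attains its norm. With arbitrary projections, one could project onto suitable combinations of $\f$ and $\g$. To obtain the same effect by averaging, we arrange for the two components to have proportional histograms. We take copies of $\f$ scaled by the pixel values of $\g$, and copies of $\g$ scaled by the pixel values of $\f$.

\subsection{Patch Encoding}

A kernel denoiser with a small bandwidth averages over pixels with equal patches. If we wrote the labels of a partition directly into the guide, a patch would also reveal the labels of neighboring pixels. The resulting partition would be too fine.

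We avoid this with a one-time pad~\cite{shannon}. The label of a pixel is stored as the difference between two opposite corners of its patch, and the patch is otherwise uniformly random. For a single-band image $\bu$, let $[\bu]$ be the partition of the pixels according to equality of patches.

\begin{prop}
\label{prop:pad}
For any $w\geqslant0$, there are a multiple $r$ of $s$ and images $\bu,\bu':\bbZ_r^2\to[0,1]$ such that $\Delta([\bu],[\bu'])<0$.
\end{prop}

\subsection{Loss of the Fixed Point}

\begin{thm}
\label{thm:sharp}
Fix $b$, $s$, $\E$, $\R$ and $\lambda$ as in Section~\ref{sec:back}, a patch size $2w+1$, and $\gamma>\gamma_*$. There are a window parameter $r$, two $r$-periodic guides with entries in $[0,1]$, and a clustering such that the following hold for every $n\in\{2r,3r,\dots\}$.
\begin{itemize}
\item[(i)] For some bandwidths, equation~\eqref{eq:fp} has no solution unless $(\Y_h,\Y_m)$ lies in a certain hyperplane.
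\item[(ii)] For some bandwidths, the iterates of~\eqref{eq:admm}, and those of~\eqref{eq:relaxed} with any $\theta>0$, are unbounded for all data and almost every initialization.
\end{itemize}
If $L_s\geqslant L_m+2$, the two guides can be taken to be the same image.
\end{thm}

\begin{proof}
Take $r,\bu,\bu'$ from Proposition~\ref{prop:pad}, and extend the images periodically to $\bbZ_n^2$. The guide of $\cV$ has $\bu$ in every band, and the guide of $\cW$ has $\bu'$ in every band. Each distinct patch of the second guide forms one cluster, with that patch as its centroid. Set $\sigma_1=\sigma_2=\tau$.

The subspace
\begin{equation*}
\bbH_0=\{\x\bv^\top:\ \x\text{ is $r$-periodic}\}
\end{equation*}
is invariant under $\cV$, $\cW$ and $\cK$. Let $\Delta_\tau$ be the determinant of $\cI-\cP$ on $\bbH_0$. It is continuous in $\tau>0$.

The translates of $h$ by $r\bbZ^2$ sum to $1$. Hence, on $r$-periodic images, the kernels~\eqref{eq:kernels} act as the corresponding matrices on $\bbZ_r^2$ with $h$ replaced by $1$. The vectors $\K\e$ and $\hat\e$ are periodic, so the normalization~\eqref{eq:normalize} can also be carried out on $\bbZ_r^2$. In particular, $\Delta_\tau$ does not depend on $n$.

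As $\tau\to0$, the $(i,j)$ entry of each reduced kernel tends to $1$ if the patches at $i$ and $j$ are equal, and to $0$ otherwise. For such a kernel, $\hat\e=\e$ and~\eqref{eq:normalize} is the averaging projection. As $\tau\to\infty$, both kernels tend to constant matrices, and both denoisers tend to $\e\e^\top/r^2$. Since $\|\A\e\|^2=r^2/s^2$ on $\bbZ_r^2$,
\begin{equation*}
\lim_{\tau\to0}\Delta_\tau=\Delta([\bu],[\bu'])<0,\qquad
\lim_{\tau\to\infty}\Delta_\tau=1-\frac{\e^\top\G\e}{r^2}=\gamma(\alpha+s^{-2})>0 .
\end{equation*}

(i) Choose $\tau$ with $\Delta_\tau=0$. Then $\cI-\cP$ is singular on $\bbH$, so $\cP^*\Z=\Z$ for some real $\Z\neq\0$. Put $\Z'=\cW\cV\Z$, so that $\cG\Z'=\Z$. A solution of~\eqref{eq:fp} can exist only if
\begin{equation*}
0=\langle\Q,\Z\rangle=\gamma\langle\Y_h,\A\Z'\E\rangle+\gamma\lambda\langle\Y_m,\Z'\E\R\rangle .
\end{equation*}
Suppose this held for all data. Then $\A\Z'=\0$ and $\lambda\Z'\E\R=\0$, so $\cK\Z'=\0$ and $\Z=\Z'=\cW\cV\Z$. This forces $\|\cV\Z\|=\|\Z\|$, so $\Z$ is constant. Since $\cK\Z=\0$, this contradicts Proposition~\ref{prop:basic}. Hence the condition defines a hyperplane.

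(ii) Choose $\tau$ with $\Delta_\tau<0$. On $\bbH_0$, the polynomial $\det(z\cI-\cP)$ is negative at $z=1$ and positive for large $z$. Thus $\cP$ has a real eigenvalue greater than $1$, and so does $(1-\theta)\cI+\theta\cP$. By~\eqref{eq:M}, the determinant of $\cI-\cM$ on $\bbH_0$ is a positive multiple of $\Delta_\tau$. Hence $\cM$ also has a real eigenvalue greater than $1$.

Pairing either affine iteration with a corresponding left eigenvector gives a scalar recursion $\xi_{k+1}=z\xi_k+\mathrm{const}$ with $z>1$. This is unbounded for all but one starting value. For ADMM, note that $\bH_1$ is a surjective affine function of $(\Z_0,\U_0)$.

Finally, let $L_s\geqslant L_m+2$. The null space of $\bP_2$ has dimension at least two, so we can choose $\bv$ with last entry zero. Use a single guide with $\bu'$ in the last band and $\varepsilon\bu$ in the others. Cluster the pixels by $[\bu']$, take the cluster means as centroids, and set $\sigma_1=\tau/\sqrt{L_s}$ and $\sigma_2=\varepsilon\tau$. The matrices $\W^{(l)}$ with $l<L_s$ are the same as before, so $\bbH_0$ is still invariant. For each $\tau$, the matrix $\W$ tends to its earlier value as $\varepsilon\to0$. Hence $\Delta_\tau$ still takes both signs when $\varepsilon$ is small, and (i) and (ii) follow as above.
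\end{proof}

With the guides held fixed and white Gaussian noise in both images, case~(i) means that there is almost surely no reconstruction, whatever the scene. In the single-guide case this is so even when the guide is the ground truth. Case~(i) needs a particular bandwidth. The divergence in case~(ii) survives small perturbations of the guides, centroids and bandwidths, because eigenvalues vary continuously.

\subsection{Discussion}
\label{sec:discussion}

\textbf{Comparison with averagedness}. Since $\cD$ is $2/3$-averaged, we have $\langle\bH-\cD\bH,\cD\bH\rangle\geqslant-\frac14\|\bH-\cD\bH\|^2$ for all $\bH\in\bbH$; see~\cite{srg,bmw}. If $\cP\X=\X$, then taking $\bH=\cG\X$ gives
\begin{equation*}
\langle\cK\X,\X\rangle\leqslant\frac{\gamma}{4}\|\cK\X\|^2\leqslant\frac{\gamma\beta}{4}\langle\cK\X,\X\rangle .
\end{equation*}
For $\gamma<4/\beta$, this forces $\cK\X=\0$, and then $\X=\0$. The constant $4$ is therefore to be expected from known theory. Theorem~\ref{thm:main} removes the dependence on $\sigma_{\max}(\bP_2)$ and gives convergence of ADMM on the whole range. Theorem~\ref{thm:sharp} shows that nonnegativity, normalization and overlapping patches give no further room.

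\textbf{Order of the stages}. Both theorems also hold for $\cW\cV=\cD^*$. Indeed, replacing $\cD$ by $\cD^*$ leaves the spectra of $\cP=\cD\cG$ and $\cM=\frac12\cI+\frac12(2\cJ-\cI)(2\cD-\cI)$ unchanged. The hyperplane argument is symmetric in $\cV$ and $\cW$.

\textbf{A third stage}. With three stages, the limit must shrink as $\lambda$ grows. Take single-pixel patches and split $\bbZ_r^2$ into six vertical strips of equal width. Give three bandwise denoisers the binary guides
\begin{equation*}
(-,+,+,+,-,-),\qquad(+,-,+,-,+,-),\qquad(+,+,-,-,-,+).
\end{equation*}
These sign images $\x_1,\x_2,\x_3$ have zero mean and pairwise correlation $-1/3$. The product of their averaging projections is $r^{-2}(\e\e^\top+\frac19\x_1\x_3^\top)$. Work along a top eigenvector of $\bP_2$, and put $t=\gamma(\sigma_{\max}(\bP_2)+s^{-2})$. As $r\to\infty$, the analogue of~\eqref{eq:Delta} tends to $t\,(1+(1-t)/27)$, which is negative for $t>28$. The proof of Theorem~\ref{thm:sharp}(i) then applies whenever $\gamma>28/(\sigma_{\max}(\bP_2)+s^{-2})$.

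\textbf{Scope}. The limit $\gamma_*$ is a worst case over guides, windows and clusterings. A particular CasKD may tolerate a larger step size, and we do not determine the limit for a fixed window or for natural images. Theorem~\ref{thm:main} does not claim contractivity in the Frobenius norm, and its rate depends on the denoiser.

\section{Numerical Examples}
\label{sec:examples}

All values of $a$ and $\gamma_*$ in this section come from closed formulas.

\subsection{Step-Size Ranges}

The main experiments in~\cite{hydefuse} use the Starck--Murtagh blur, which we take to be the separable kernel with taps $(1,4,6,4,1)/16$. Table~\ref{tab:range} evaluates~\eqref{eq:a} and~\eqref{eq:gstar} for its three datasets. For Paris and Pavia, $L_m<L_s$, so $\gamma_*=4/a$ for every $\lambda$. For Chikusei, $\alpha$ is not reported, and $4/a$ is a lower bound.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c c c|c c|}
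\hline
Dataset & $s$ & $(L_m,L_s)$ & $a$ & $2/\beta$ & $\gamma_*$\\
\hline
Paris & 3 & $(9,10)$ & $(86/256)^2$ & 3.33 & 35.4\\
Pavia & 4 & $(4,10)$ & $(72/256)^2$ & not reported & 50.6\\
Chikusei & 6 & $(8,5)$ & $(70/256)^2$ & 2.05 & $\geqslant53.4$\\
\hline
\end{tabular}
\caption{The step-size bound of~\cite{hydefuse} and the limit $\gamma_*$. The values $\beta=0.5998$ (Paris) and $\beta=0.9757$ (Chikusei) are those reported in~\cite{hydefuse}.}
\label{tab:range}
\end{table}

\subsection{A Small Counterexample}

Failure does not require a large window or many clusters. Take the $2\times2$ box blur with $s=2$, $L_m<L_s$ and single-pixel patches. Then $a=1/4$ and $\gamma_*=16$. For even $r\geqslant6$, the grid $\bbZ_r^2$ consists of $m=r^2/4$ blur blocks.

Let $\x^0$ be a $\pm1$ checkerboard on all but two blocks, and zero on those two. Let $\x^1$ be $+1$ on one of the two, $-1$ on the other, and zero elsewhere. Use the binary guides $\bu=\x^0+\x^1$ and $\bu'=\x^0-\x^1$, so that there are two clusters. Both guides have zero mean, and
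\begin{equation*}
\bPi_{[\bu]}\bPi_{[\bu']}=\frac1{r^2}\Big(\e\e^\top+\frac{m-4}{m}\,\bu\bu'^\top\Big),\qquad
\G\bu=\x^0+\Big(1-\frac\gamma4\Big)\x^1 .
\end{equation*}
Since $\G\e=(1-\gamma/4)\e$, we obtain
\begin{equation*}
\Delta([\bu],[\bu'])=\frac\gamma4\Big(1-\frac{(m-4)(m-4+\gamma/2)}{m^2}\Big).
\end{equation*}
This is negative exactly when $\gamma>16(m-2)/(m-4)$. For all such $\gamma$, conclusions (i) and (ii) of Theorem~\ref{thm:sharp} hold with these guides. An $11\times11$ window ($r=6$) thus suffices for $\gamma>22.4$, and a $19\times19$ window ($r=10$) for $\gamma>17.53$.

\section{Conclusion}

We determined the largest step size at which the HyDeFuse equation is uniquely solvable for every CasKD. Up to this limit, relaxed HyDeFuse and PnP-ADMM converge linearly, however large the multispectral weight. Beyond it, a cascade of two kernel denoisers can have no fixed point, although each stage alone has one for every step size. Whether the additional range improves reconstruction quality is an empirical question that we have not addressed.

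\section{Appendix}
\label{sec:appendix}

\subsection{Proof of Lemma~\ref{lem:cov}}

The expression inside the absolute value is $\x^*\W\F\x-pm$. Since $\x^*(\W-p\I)\x=0$, it equals
\begin{equation*}
\big((\W-p\I)\x\big)^*(\F-c\I)\x .
\end{equation*}
As $\W^2\preceq\W$, we have $\|(\W-p\I)\x\|^2=\x^*\W^2\x-p^2\leqslant p(1-p)$. Expanding $\x$ in an orthonormal eigenbasis of $\F$ and using~\eqref{eq:disc} gives $\|(\F-c\I)\x\|^2\leqslant4\re m$. By the Cauchy--Schwarz inequality,
\begin{equation*}
|\x^*\W\F\x-pm|\leqslant2\sqrt{(1-p)\,p\re m}\leqslant1-p+p\re m .
\end{equation*}

\subsection{Proof of Proposition~\ref{prop:mobius}}

The spectrum of $\gamma\bL_j$ lies in $[t_0,t_1]$, where $t_0=\gamma\alpha_j$ and $t_1=\gamma(\alpha_j+a)$. The function $y\mapsto\sqrt{y+a}-\sqrt y$ is decreasing, so $\gamma\leqslant\gamma_*$ gives $\sqrt{t_1}-\sqrt{t_0}\leqslant2$. Put $c=\sqrt{t_0t_1}$. For $t\in[t_0,t_1]$,
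\begin{equation}
\label{eq:SM}
(t-c)^2=(t-t_0)(t-t_1)+(\sqrt{t_1}-\sqrt{t_0})^2\,t\leqslant4t .
\end{equation}
This is the calculation behind the Shisha--Mond inequality~\cite{shisha}.

Since $\re\omega\geqslant0$ and $1+t^2\geqslant2t$, we have for all $t\geqslant0$
\begin{equation}
\label{eq:re}
\re\varphi_\omega(t)=\frac{(1+|\omega|^2)\,t+(1+t^2)\re\omega}{|1+\omega t|^2}\geqslant\frac{|1+\omega|^2\,t}{|1+\omega t|^2}.
\end{equation}
This proves the second assertion. Next, $|1-\omega|\leqslant1\leqslant|1+\omega c|$. Hence~\eqref{eq:SM} and~\eqref{eq:re} give, for $t\in[t_0,t_1]$,
\begin{equation*}
|\varphi_\omega(t)-\varphi_\omega(c)|^2=\frac{|1-\omega^2|^2\,(t-c)^2}{|1+\omega t|^2\,|1+\omega c|^2}\leqslant\frac{4\,|1+\omega|^2\,t}{|1+\omega t|^2}\leqslant4\re\varphi_\omega(t).
\end{equation*}
Thus the normal matrix $\varphi_\omega(\gamma\bL_j)$ satisfies~\eqref{eq:disc} with the constant $\varphi_\omega(c)$.

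\subsection{Proof of Proposition~\ref{prop:nonull}}

Put $\Z=\cW(\X-\cF\X)$, so that $\X=\cV\Z$. Computing $\langle\X-\Z,\X\rangle$ in two ways gives
\begin{equation}
\label{eq:twoways}
\big\langle(\cI-\cW+\cW\cF)\X,\X\big\rangle=-\big\langle(\cV-\cV^2)\Z,\Z\big\rangle .
\end{equation}
The left side has nonnegative real part, by~\eqref{eq:blocks}, Lemma~\ref{lem:cov} and Proposition~\ref{prop:mobius}. The right side is real and nonpositive, because $\cV-\cV^2$ is positive semidefinite. Hence both sides vanish, and $(\cV-\cV^2)\Z=\0$.

This says that $\cV\X=\X$, so $\X$ is constant and $\cW\X=\X$. Equation~\eqref{eq:twoways} now reads $\langle\cF\X,\X\rangle=0$. By the second assertion of Proposition~\ref{prop:mobius}, $\X$ has no component in an eigenspace of $\cK$ with positive eigenvalue. Thus $\cK\X=\0$, and Proposition~\ref{prop:basic} gives $\X=\0$.

\subsection{Proof of Proposition~\ref{prop:partition}}

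We first work on $\bbZ^2$. There $\G$ couples only pixels within a bounded distance, and it commutes with translations by $s\bbZ^2$.

\emph{Step 1: two local images.} Let $\Omega$ be a square of side $L$, and consider the principal submatrix of $\A^\top\!\A$ on $\Omega$. Only $L^2/s^2+O(L)$ rows of $\A$ meet $\Omega$, so for large $L$ this submatrix has a null vector $\f\neq\0$. Let $\g$ be an eigenvector for its largest eigenvalue $a_L$.

The periodic image $\A^\top\e$ is an eigenvector of $\A^\top\!\A$ with eigenvalue $a$. Its restriction to $\Omega$ has Rayleigh quotient $a-O(1/L)$, so $a_L\geqslant a-O(1/L)$. As $\gamma>\gamma_*$, we can fix $L$ such that
\begin{equation*}
t_0=\gamma\alpha\quad\text{and}\quad t_1=\gamma(\alpha+a_L)\quad\text{satisfy}\quad\sqrt{t_1}-\sqrt{t_0}>2 .
\end{equation*}
Extend $\f$ and $\g$ by zero. On $\Omega$, we have $\G\f=(1-t_0)\f$ and $\G\g=(1-t_1)\g$.

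\emph{Step 2: the mixing ratio.} Write $\sqrt{t_1}=c+d$ and $\sqrt{t_0}=c-d$, so that $c\geqslant d>1$. Define
\begin{equation*}
\kappa(\rho)=\rho\Big(\frac{1+\rho}2(1-t_0)-\frac{1-\rho}2(1-t_1)\Big)=2cd\rho-(c^2+d^2-1)\rho^2 .
\end{equation*}
The maximum is attained at $\rho=cd/(c^2+d^2-1)\in(0,1)$, and it equals
\begin{equation*}
1+\frac{(c^2-1)(d^2-1)}{c^2+d^2-1}>1 .
\end{equation*}
Hence there are integers $M_0>M_1\geqslant1$ such that $\rho=(M_0-M_1)/(M_0+M_1)$ gives $\kappa:=\kappa(\rho)>1$.

\emph{Step 3: an exact eigenvector.} Let $\x^0$ consist of $M_0$ copies of $\pm g_j\f$, for each $j\in\Omega$ and each sign. Let $\x^1$ consist of $M_1$ copies of $\pm f_i\g$, for each $i\in\Omega$ and each sign. Place all these copies on distinct translates of $\Omega$ by $s\bbZ^2$, so far apart that $\G$ does not couple any two of them.

For $\xi\neq0$, let $N(\xi)$ be the number of pairs $(i,j)\in\Omega^2$ with $|f_ig_j|=|\xi|$. Then $\x^0$ takes the value $\xi$ at exactly $M_0N(\xi)$ pixels. Each of $\x^1$ and $-\x^1$ takes it at exactly $M_1N(\xi)$ pixels.

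Put $\x=\x^0+\x^1$ and $\y=\x^0-\x^1$. Let $\sV_0$ and $\sW_0$ be the families of nonzero level sets of $\x$ and $\y$. In each of these sets, a fraction $(1+\rho)/2$ of the pixels lies in the support of $\x^0$, and the rest lie in the support of $\x^1$. Therefore
\begin{equation*}
\bPi_{\sW_0}\x^0=\frac{1+\rho}2\,\y,\qquad
\bPi_{\sW_0}\x^1=-\frac{1-\rho}2\,\y,\qquad
\bPi_{\sV_0}\y=\rho\,\x .
\end{equation*}
On the support of $\y$, we have $\G\x=(1-t_0)\x^0+(1-t_1)\x^1$. It follows that
\begin{equation*}
\bPi_{\sV_0}\bPi_{\sW_0}\G\x=\kappa\,\x .
\end{equation*}

\emph{Step 4: a negative determinant.} Let $\bPhi_0$ and $\bPsi_0$ hold the normalized indicators of $\sV_0$ and $\sW_0$. The matrix $\M=\bPhi_0^\top\bPsi_0\bPsi_0^\top\G\bPhi_0$ has the eigenvalue $\kappa$. We use the standard expansion in principal minors (cf.~\cite{fiedler}):
\begin{equation*}
0=\det\big((\kappa-1)\I+(\I-\M)\big)=\sum_{J\subset\sV_0}(\kappa-1)^{|\sV_0|-|J|}\det\big((\I-\M)_{J,J}\big).
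\end{equation*}
The term with $J=\emptyset$ is positive. Hence some nonempty $J$ has $\det((\I-\M)_{J,J})<0$.

Place the configuration in $\bbZ_{n_0}^2$, where $n_0$ is a large multiple of $s$. Complete $J$ and $\sW_0$ to partitions $\sV$ and $\sW$ by adding to each the complement of its union. The two new normalized indicators differ from $\e/n_0$ by $O(1/n_0)$ in norm. Let $\bPhi_J$ denote the columns of $\bPhi_0$ in $J$. As $n_0\to\infty$, the matrices in~\eqref{eq:Delta} have the block-diagonal limits
\begin{equation*}
\bPhi^\top\bPsi\to(\bPhi_J^\top\bPsi_0)\oplus1,\qquad
\bPsi^\top\G\bPhi\to(\bPsi_0^\top\G\bPhi_J)\oplus\big(1-\gamma(\alpha+s^{-2})\big).
\end{equation*}
Thus $\Delta(\sV,\sW)\to\gamma(\alpha+s^{-2})\det((\I-\M)_{J,J})<0$, and any sufficiently large $n_0$ will do.

\subsection{Proof of Proposition~\ref{prop:pad}}

Take $n_0,\sV,\sW$ from Proposition~\ref{prop:partition}, with indicator matrices $\bPhi,\bPsi$. Label the sets of $\sV$ by $\bbZ_q$ and those of $\sW$ by $\bbZ_{q'}$, where $q,q'\geqslant2$. Let $\chi_i$ and $\chi'_i$ be the labels of pixel $i$. We construct images with values in $\bbZ_q$ and $\bbZ_{q'}$, and then embed these sets in $[0,1]$ injectively. If $w=0$, the label images themselves suffice. Assume $w\geqslant1$.

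Let $r$ be a multiple of $2wqq'n_0$, and extend the labels periodically to $\bbZ_r^2$. With $d=(w,w)$, consider the equations
\begin{equation}
\label{eq:pad}
u_{i+d}-u_{i-d}=\chi_i\pmod q\qquad(i\in\bbZ_r^2).
\end{equation}
Each orbit of the translation by $2d$ has length $r/(2w)$, a multiple of $qn_0$. The labels along an orbit repeat every $n_0$ steps, so they sum to zero modulo $q$. Hence~\eqref{eq:pad} is solvable, and its solutions are obtained by freely choosing one value on each orbit. Choose these values independently and uniformly. Construct $\bu'$ from $\chi'$ in the same way, independently of $\bu$.

Since $2w$ divides $r$ and $r>4w$, the corners $i\pm d$ are the only two pixels of the patch at $i$ that share an orbit. This patch is therefore uniform over the $Q=q^{(2w+1)^2-1}$ patterns whose corner difference is $\chi_i$. Likewise, the patch of $\bu'$ at $i$ is uniform over $Q'$ patterns. We index a pattern by its label and by its position among the patterns with that label.

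Let $\mathbf 1_\pi$ be the indicator of the pixels where $\bu$ has pattern $\pi$, and define $\mathbf 1'_{\pi'}$ from $\bu'$ similarly. Consider
\begin{equation*}
r^{-2}\|\mathbf 1_\pi\|^2,\qquad r^{-2}\|\mathbf 1'_{\pi'}\|^2,\qquad
r^{-2}\langle\mathbf 1_\pi,\mathbf 1'_{\pi'}\rangle,\qquad
r^{-2}\langle\G\mathbf 1_\pi,\mathbf 1'_{\pi'}\rangle .
\end{equation*}
Their expectations are the corresponding per-pixel quantities for the label indicators on $\bbZ_{n_0}^2$, divided by $Q$, $Q'$, $QQ'$ and $QQ'$ respectively. Each is $r^{-2}$ times a sum of $O(r^2)$ bounded terms. A term depends on boundedly many orbits, so it is independent of all but $O(r)$ other terms. The variances are thus $O(1/r)$.

Consequently, as $r\to\infty$, every pattern occurs with probability tending to $1$. The indicator matrices $\widehat\bPhi,\widehat\bPsi$ of $[\bu],[\bu']$ satisfy
\begin{equation*}
\widehat\bPhi^\top\widehat\bPsi\to(\bPhi^\top\bPsi)\otimes\frac{\e_Q\e_{Q'}^\top}{\sqrt{QQ'}},\qquad
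\widehat\bPsi^\top\G\widehat\bPhi\to(\bPsi^\top\G\bPhi)\otimes\frac{\e_{Q'}\e_Q^\top}{\sqrt{QQ'}}
\end{equation*}
in probability, where $\e_Q$ is the all-ones vector of length $Q$. The product of the limits is the Kronecker product of $(\bPhi^\top\bPsi)(\bPsi^\top\G\bPhi)$ with the rank-one projection $\e_Q\e_Q^\top/Q$. By~\eqref{eq:Delta}, $\Delta([\bu],[\bu'])\to\Delta(\sV,\sW)<0$ in probability. For large $r$, some realization therefore has the required sign.

\end{document}
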